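\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem*{example*}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Revealed Preferences of Multi-Unit Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent I extend the revealed preference test for the strict core of a housing market to any set
$X$ of bundles containing at most $k$ objects of $H$ types. Agents of the same observable type share
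a strict preference. The test requires them to receive the same bundle whenever the difference of
their bundles lies in the span of the observed net trades. It is always sufficient for
rationalizability. It is necessary when every observed combination of type, endowment, and
allocation occurs at least $k^H$ times, which is automatic under unit demand. Without that
condition, a rationalizable economy passes after at most $4|X|^4k^H$ agents are set aside, however
many agents and types there are. The threshold $k^H$ is best possible, and for fixed $k\ge2$ the
second bound is best possible up to a factor polynomial in $H$. Deciding rationalizability exactly
is $\Sigma_2^p$-complete already for $k=2$. With transfers, a linear pricing test for the weak core
has a threshold and an error bound of the same form.
\end{abstract}

\section{Introduction}

This paper asks what the core implies for data on the exchange of indivisible objects when each agent
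may hold several of them. The analyst sees every agent's type, endowment, and final bundle.
Preferences are hidden, but agents of one type are assumed to share them. The data are
\emph{rationalizable} if some preferences place the observed allocation in the core.

\citet{Tai} answers this question for the market of \citet{SS74}, where everyone holds one object.
Without transfers, an allocation is rationalizable in the strict core exactly when agents of the
same type in the same strongly connected component of a trading graph receive the same object. With
transfers, it is rationalizable in the weak core exactly when one price vector accounts for all
payments. Both arguments decompose an allocation into trading cycles. That decomposition is lost when
students exchange schedules of courses, or workers exchange sets of shifts.

I replace the components of the graph with the linear span of the observed net trades. Say that two
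bundles are in the same market segment if their difference is in this span. The \emph{span test}
requires agents of the same type and segment to receive the same bundle. If the analyst knows part of
the preferences, for instance that they are monotone, the test also includes a linear program.

The main theorem measures how close this test comes to rationalizability by strict preferences.
Suppose there are $H$ object types, and bundles come from a set $X$ and have at most $k$ objects. An
economy that passes is rationalizable. The converse holds if each observed combination of type,
endowment, and allocation is shared by at least $k^H$ agents. For $k=1$ this is no restriction, and
Tai's theorem follows. For $k\ge2$ the threshold cannot be lowered to $k^H-1$. In an arbitrary
economy, the converse holds after removing at most $4|X|^4k^H$ agents. This number does not depend on
the population or on the number of types, so it applies even if every type has only two members.
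Since $k^H-1$ removals can be needed, its exponential rate in $H$ is exact for each fixed $k\ge2$.

The test is therefore not exact for every multi-unit economy, and I show that this limitation is
intrinsic. It is exact for all economies on $X$ if and only if $X$ is affinely independent, which
makes the model a relabeled housing market. When each agent holds one house and one car, deciding
rationalizability is $\Sigma_2^p$-complete, so no polynomial-time test is exact unless
$\mathrm{P}=\mathrm{NP}$. I also extend Tai's theorem with transfers to bundles, with the same
threshold and a similar bound on exceptions.

The paper belongs to the literature on revealed preference in matching. The use of types comes from
\citet{ELSY13}; see also \citet{DS22}. The closest work since Tai's is \citet{SLCS}. They keep unit
demand and vary the solution concept, characterizing efficiency with individual rationality and the
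weak core without transfers. They prove that rationalizability in the latter sense is NP-complete. I
keep Tai's solution concepts and drop unit demand. For divisible goods, \citet{BM96} study the
testable implications of competitive equilibrium and \citet{BS02} those of the two-agent core.
\citet{Agatsuma} tests the core of market games with transferable utility. Markets with several kinds
of indivisible goods go back to \citet{Moulin}, and \citet{SAX} show that checking strict core
membership there is coNP-complete when preferences are \emph{known}.

The proofs also draw on core convergence, beginning with \citet{DS63}. \citet{Wako84} shows that
strict core allocations of housing markets are competitive. \citet{Inoue} shows that with purely
indivisible goods, the strict core of a sufficiently large finite economy consists of the
cost-minimizing Walrasian allocations. The idea that a finite amount of thickness yields exact prices
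is his. Here I find the exact worst-case threshold for observed cells, eliminate the unknown
preferences, and bound the exceptions when there is no thickness. The last result is in the spirit
of \citet{Anderson}, but its conclusion is exact for all but a bounded number of agents, where his
is approximate on average. Determinants of trade vectors also govern the existence of equilibrium in
\citet{BK19}.

\section{Model}

I describe barter first and then add money.

\subsection{Without transfers}

The object types are the unit vectors $h_1,\dots,h_H$ of $\R^H$. The permitted bundles form a set
$X\subset\Z_+^H$ with $|X|\ge2$, and each bundle has at most $k$ objects, where $k$ is a positive
integer. Thus $|X|\le(H+1)^k$. Unit demand is the case $X=\{h_1,\dots,h_H\}$ and $k=1$.

A finite set $\A$ of agents is partitioned into types. Agent $a$ has endowment $e_a\in X$ and receives
$x_a\in X$. Her \textbf{net trade} is $z_a=x_a-e_a$, and $\sum_{a\in\A}z_a=0$.

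Each type has a strict linear order on $X$. I write $\succ_a$ for the order of $a$'s type, and
$y\succsim_a y'$ if $y\succ_a y'$ or $y=y'$. The analyst may know some comparisons in advance. These
form a strict partial order $\rhd_a$ on $X$, which depends only on $a$'s type and may be empty. A
profile is \textbf{admissible} if each $\succ_a$ extends $\rhd_a$.

\begin{defn}
A coalition $C\subseteq\A$ \textbf{blocks} if there are bundles $y_a\in X$ with
$\sum_{a\in C}y_a=\sum_{a\in C}e_a$ and $y_a\succsim_a x_a$ for all $a\in C$, strictly for at least
one. The allocation is in the \textbf{strict core} if no coalition blocks.
\end{defn}

\begin{defn}
An \textbf{NT-economy} consists of $X$, the agents and their types, $e$, $x$, and $\rhd$. It is
\textbf{NT-rationalizable} if $x$ is in the strict core at some admissible profile. A \textbf{cell}
is an equivalence class of agents with the same type, endowment, and final bundle. The economy is
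\textbf{$r$-thick} if every cell has at least $r$ members.
\end{defn}

\subsection{With transfers}

In a \textbf{T-economy}, agent $a$ also starts with money $\omega_a>0$ and ends with $m_a>0$, where
$\sum_a m_a\le\sum_a\omega_a$. Her \textbf{payment} is $t_a=\omega_a-m_a$. There are no known
comparisons. Utility $U_a:X\times\R_+\to\R$ depends only on type and is strictly increasing in money.

\begin{defn}
A nonempty coalition \textbf{strongly blocks} if it can make all its members strictly better off by
redistributing its own objects and at most its own money. A T-economy is \textbf{T-rationalizable}
if, for some utilities, no coalition strongly blocks; that is, $(x,m)$ is in the \textbf{weak core}.
\end{defn}

\subsection{Discussion}

Tai's model has unit demand, empty $\rhd$, and, with transfers, quasilinear utility. Here preferences
over bundles may have any pattern of complementarity. Monotonicity is imposed by letting $y\rhd_a y'$
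whenever $y\ge y'$ and $y\ne y'$. As in the housing market, objects cannot be discarded, so prices are
allowed to have either sign.

Thickness is a property of the data, which the analyst can check. Every economy is $1$-thick.

\subsection{Circuits}

The role of trading cycles will be played by a standard notion from linear algebra. Write
$X-X=\{y-y':y,y'\in X\}$.

\begin{defn}
A \textbf{relation} on a list $v_1,\dots,v_s\in X-X$, with repetitions allowed, is a vector
$\lambda\in\R^s$ such that $\sum_j\lambda_jv_j=0$. It is \textbf{primitive} if its entries are
integers with greatest common divisor $1$. A \textbf{positive circuit} is a primitive relation
$g\ge0$ such that every relation supported within the support of $g$ is a multiple of $g$.
\end{defn}

A positive circuit lists how many agents must make each trade for the trades to cancel. Under unit
demand it is a cycle, and each trade is used once. With bundles, a trade may be needed many times.

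\section{Rationalizability}

I state the test and the main theorem, examine their consequences and limits, and then turn to
transfers.

\subsection{Without transfers}

For $R\subseteq\A$, let $V(R)$ be the linear span of $\{z_a:a\in R\}$.

\begin{defn}
A set $R\subseteq\A$ \textbf{passes the span test} if both of the following hold.
\begin{itemize}
\item[(E)] If $a,b\in R$ have the same type and $x_a-x_b\in V(R)$, then $x_a=x_b$.
\item[(K)] Some $p\in\R^H$ orthogonal to $V(R)$ satisfies $p\cdot y>p\cdot x_a$ whenever $a\in R$ and
$y\rhd_a x_a$.
\end{itemize}
\end{defn}

Condition (E) is equal treatment within a segment. Condition (K) concerns the known comparisons and is
vacuous if there are none. They can be checked separately in polynomial time, by Gaussian elimination
and linear programming.

\begin{example}\label{ex:main}
Let $h_1,h_2$ be houses and $h_3,h_4$ cars. A bundle has one of each, and no comparisons are known.
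\[
\begin{array}{cccc}
\text{agent}&\text{type}&e_a&x_a\\ \hline
1&1&h_1+h_3&h_2+h_4\\
2&2&h_2+h_4&h_1+h_3\\
3&3&h_1+h_4&h_2+h_3\\
4&4&h_2+h_3&h_1+h_4\\
5&5&h_1+h_3&h_1+h_3\\
6&5&h_2+h_3&h_2+h_3
\end{array}
\]
Since $x_6-x_5=\frac12(z_1+z_3)$, the economy fails (E). Without agents 3 and 4 it passes, although a
test applied to the houses alone would still reject it.
\end{example}

\begin{thm}\label{thm:main}
Consider NT-economies with $H$ object types and at most $k$ objects in a bundle.
\begin{enumerate}
\item If $\A$ passes the span test, the economy is NT-rationalizable.
\item A $k^H$-thick economy is NT-rationalizable if and only if $\A$ passes the span test.
\item In every NT-rationalizable economy, some $R\subseteq\A$ with
$|\A\setminus R|\le4|X|^4k^H$ passes the span test.
\item For every $k\ge2$ and $H\ge1$, there is a $(k^H-1)$-thick NT-rationalizable economy, with no
known comparisons, in which every set that passes omits at least $k^H-1$ agents.
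\end{enumerate}
\end{thm}

Appendix \ref{app:main} has the proof. Its main steps are as follows.

\begin{proof}[Proof sketch of Theorem \ref{thm:main}]
If the test is passed, a generic price vector satisfying (K) gives different prices to the different
bundles received by a type. Preferences can then be chosen so that any improvement costs an agent
more than her endowment is worth. This proves part 1.

Conversely, if no prices support the allocation, a coalition of fractional agents blocks. It can be
reduced to a positive circuit, and a determinant bound shows that the circuit needs at most $k^H$
agents with any one endowment. A thick economy has these agents, which proves part 2.

For part 3, restrict attention to net trades made by many agents. These trades need not balance among
themselves, so a coalition may be unable to reverse one of them. To get around this, I construct a
balanced coalition containing about half of the agents who make each trade. Adding a member to it
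performs a trade, and dropping a member reverses one. Any widely desired improvements that cancel
against the frequent trades can then be completed to a blocking coalition.

In part 4, the net trades span $\R^H$, but their integer combinations contain $qh_1$ only when $k^H$
divides $q$. Fewer than $k^H$ agents who want $h_1$ have no way to obtain it.
\end{proof}

\begin{example*}[Example \ref{ex:main} continued]
The six-agent economy is rationalizable. Let agents 1--4 rank their own allocations first, and let
type 5 rank $x_6$ first and $x_5$ second. Only agent 5 can gain. She needs the trade $h_2-h_1$, which
is not an integer combination of $z_1$ and $z_3$.

Now add one copy each of agents 5 and 6. If type 5 prefers $x_6$ to $x_5$, the two copies of agent 5
block with agents 2 and 4. Otherwise the two copies of agent 6 block with agents 1 and 3. The enlarged
economy is not rationalizable.
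\end{example*}

\subsection{Discussion and related results}

Part 2 contains Theorem 1 of \citet{Tai}. His graph has an arc from agent $a$ to agent $b$ when
$x_a=e_b$.

\begin{cor}[Tai]
With unit demand and no known comparisons, an economy is NT-rationalizable if and only if agents of
one type in one strongly connected component receive the same object.
\end{cor}

\begin{proof}
Part 2 applies because $k^H=1$. Form a second graph on the object types, with an arc $e_a\to x_a$ for
each agent. The space $V(\A)$ consists of the vectors that sum to zero on each connected component.
Indegrees equal outdegrees, so these components are strongly connected. Hence $x_a-x_b\in V(\A)$
exactly when $a$ and $b$ can reach each other in Tai's graph.
\end{proof}

Tai asks whether his equal treatment condition has a deeper connection with \citet{DS63}. The next
corollary gives one: the span test describes the limit under replication, and a housing market is
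already at the limit. The \emph{$r$-fold replica} replaces each agent by $r$ agents with her type,
endowment, and final bundle.

\begin{cor}
For every $r\ge k^H$, the $r$-fold replica of an NT-economy is NT-rationalizable if and only if the
original economy passes the span test.
\end{cor}

\begin{proof}
The replica is $r$-thick, and replication changes neither (E) nor (K).
\end{proof}

Part 3 also has content when preferences are fully known. Taking ${\rhd}={\succ}$ shows that every
strict core allocation has prices at which all but $4|X|^4k^H$ agents exactly exhaust their budgets
and receive their best affordable bundles.

When nothing is known about preferences, part 3 can be used without searching over $R$. Call a net
trade \textbf{common} if at least $2(|X|^2+1)k^H$ agents make it, and let $R_0$ be the set of agents
with common net trades. Group the members of $R_0$ by type and by the coset $x_a+V(R_0)$. In each
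group, select a most frequent final bundle and keep the agents who receive it. Let $R^*$ be the set of
agents kept.

\begin{cor}\label{cor:stat}
Suppose no comparisons are known. There is a profile at which every blocking coalition meets
$\A\setminus R^*$. If $|\A\setminus R^*|>4|X|^4k^H$, the economy is not NT-rationalizable.
\end{cor}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Two results explain why some qualification is needed once unit demand is dropped. The first identifies
the bundle sets for which the span test is always exact.

\begin{prop}\label{prop:domain}
Fix $X$. Passing the span test is equivalent to NT-rationalizability for all NT-economies with bundle
set $X$ if and only if $X$ is affinely independent.
\end{prop}

The second concerns all possible tests. Recall that $\Sigma_2^p$ is the class of problems asking
whether there exists a polynomial-size object that satisfies a condition in coNP.

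\begin{thm}\label{thm:hard}
Deciding NT-rationalizability, with $X$ listed in the input, is $\Sigma_2^p$-complete. This holds even
if bundles consist of one house and one car, every type has at most two members, and no comparisons
are known.
\end{thm}

Both are proved in Appendix \ref{app:hard}. Unless the polynomial hierarchy collapses, Theorem
\ref{thm:hard} rules out any exact characterization by a short and efficiently checkable certificate,
such as a price vector, or by the absence of one, such as a forbidden cycle.

\subsection{With transfers}

With money, the test is whether a single vector $p\in\R^H$ prices the observed trades:
\begin{equation}
p\cdot z_a=t_a.\tag{$P_a$}
\end{equation}

\begin{thm}\label{thm:T}
Consider T-economies with $H$ object types and at most $k$ objects in a bundle.
\begin{enumerate}
\item If some $p$ satisfies $(P_a)$ for all $a$, the economy is T-rationalizable with quasilinear
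utilities.
\item Suppose each observed pair $(z_a,t_a)$ is shared by at least $k^H$ agents. Then the economy is
T-rationalizable if and only if some $p$ satisfies $(P_a)$ for all $a$.
\item In every T-rationalizable economy, some $p$ satisfies $(P_a)$ for all agents with common net
trades, and hence for all but at most $3|X|^4k^H$ agents.
\item For every $k\ge2$ and $H\ge1$, there is an economy, T-rationalizable with quasilinear utilities,
in which each observed pair $(z_a,t_a)$ is shared by $k^H-1$ agents and every $p$ violates $(P_a)$ for
at least $k^H-1$ agents.
\end{enumerate}
\end{thm}

Under unit demand, adding a constant to all prices leaves $(P_a)$ unchanged, so $p$ can be taken
nonnegative. Parts 1 and 2 then give the price characterization in Theorem 2 of \citet{Tai}. They also
show that, under the hypothesis of part 2, quasilinearity adds no testable restriction. Appendix
\ref{app:T} has the proof.

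\begin{proof}[Proof sketch of Theorem \ref{thm:T}]
Given prices, the utility $p\cdot y+m$ rationalizes the data. Conversely, in the weak core, a coalition
whose net trades cancel must make a total payment of zero. The coalitions used for Theorem
\ref{thm:main} are numerous enough to force payments to be linear in net trades: in all of them for
part 2, and in the common ones for part 3.
\end{proof}

\section{Conclusion}

Equal treatment within market segments remains the testable content of the strict core when agents
hold bundles, provided segments are defined by the span of net trades. The statement is exact in
$k^H$-thick economies and holds up to a bounded number of agents in all others. The bounds grow
exponentially in the number of object types for $k\ge2$, and the examples show that they must.

The upper bounds use $k^H$ only as a bound on the minors of the matrix with columns $X-X$, so bundle
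sets with small minors permit smaller thresholds. I leave open whether the factor $|X|^4$ can be
removed, and what further restrictions follow when preferences over bundles must be additive.

\appendix

\section{Results for circuits}

Throughout the appendices, $\Delta=k^H$ and $M=|X|^2$. Note that $|X-X|\le M$ and $M\ge4$. The
determinant estimate in the first lemma is a case of an inequality of \citet{Schinzel}, and the second
lemma is standard. I include both proofs.

\begin{lem}\label{lem:det}
If the relations on $v_1,\dots,v_s\in X-X$ form a one-dimensional space, this space contains a
primitive relation, unique up to sign, and its entries have absolute value at most $\Delta$.
\end{lem}

\begin{proof}
Each bundle is $k$ times a convex combination of $0,h_1,\dots,h_H$. So each member of $X-X$ is $k$
times a convex combination of vectors with at most one entry $1$, at most one entry $-1$, and zeros
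elsewhere. A square matrix with columns of this form has determinant $0$ or $\pm1$: expand along a
column with at most one nonzero entry, or, if there is none, note that the rows sum to zero. By
multilinearity, a $j\times j$ minor of a matrix with columns in $X-X$ has absolute value at most
$k^j\le\Delta$.

If $s=1$, the relation is $\pm1$. Otherwise, the matrix $(v_1,\dots,v_s)$ has rank $s-1$. Choose $s-1$
independent rows. By Cramer's rule, their signed maximal minors form a nonzero integer relation.
Divide it by the greatest common divisor of its entries.
\end{proof}

\begin{lem}\label{lem:dec}
A nonnegative relation on $v_1,\dots,v_s\in X-X$ is a nonnegative combination of at most $s$ positive
circuits. Every positive circuit has entries at most $\Delta$.
\end{lem}

\begin{proof}
Let $\lambda\ge0$ be a nonzero relation. Among the nonzero nonnegative relations supported within its
support, take $g$ with minimal support. Suppose a relation $g'$ supported within the support of $g$ is
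not a multiple of $g$. We may assume that $g'$ has a positive entry. Subtracting from $g$ the largest
multiple of $g'$ that preserves nonnegativity contradicts minimality. So $g$ can be scaled to a
positive circuit. Subtract from $\lambda$ the largest multiple of $g$ that preserves nonnegativity.
This shrinks its support, and the first claim follows by induction. The second is Lemma \ref{lem:det}
applied to the support of the circuit.
\end{proof}

For $v\in X-X$, let $n_v$ be the number of agents with net trade $v$. Thus $v$ is common if
$n_v\ge2(M+1)\Delta$. The next lemma constructs the balanced half of the economy. Rounding the
coefficients of a circuit decomposition is the method of \citet{CGST}.

\begin{lem}\label{lem:half}
There are integers $0\le c_v\le n_v$ such that $\sum_vc_vv=0$ and, for every common $v$,
\[
\Delta\le c_v\le n_v-(M+1)\Delta.
\]
\end{lem}

\begin{proof}
The vector $n$ is a nonnegative relation on $X-X$. By Lemma \ref{lem:dec},
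$n=\sum_l\alpha_lg^l$ for at most $M$ positive circuits $g^l$ and weights $\alpha_l\ge0$. Put
$c=\sum_l\lfloor\alpha_l/2\rfloor g^l$. This is a nonnegative integer relation, and
$n_v/2-M\Delta\le c_v\le n_v/2$ for every $v$. For common $v$, use $n_v/2\ge(M+1)\Delta$.
\end{proof}

I also use the following form of Motzkin's transposition theorem \citep[see][]{Schrijver}. For finite
lists $(u_j)$ and $(v_l)$ in $\R^H$, exactly one of the following holds:
\begin{itemize}
\item some $p$ has $p\cdot u_j>0$ for all $j$ and $p\cdot v_l\ge0$ for all $l$;
\item $\sum_j\lambda_ju_j+\sum_l\mu_lv_l=0$ for some $\lambda,\mu\ge0$ with $\lambda\ne0$.
\end{itemize}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Say that $p$ \textbf{supports} $R$ at a profile if, for every $a\in R$,
\[
p\cdot z_a=0\qquad\text{and}\qquad y\succ_a x_a\ \Longrightarrow\ p\cdot y>p\cdot x_a.
\]

\begin{lem}\label{lem:price}
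A set $R$ passes the span test if and only if some $p$ supports $R$ at some admissible profile. At
such a profile, no subset of $R$ blocks.
\end{lem}

\begin{proof}
(``If'') The supporting vector is orthogonal to $V(R)$ and satisfies (K). Suppose $a,b\in R$ have the
same type and $x_a\ne x_b$, say $x_b\succ_a x_a$. Then $p\cdot(x_b-x_a)>0$, so $x_b-x_a\notin V(R)$.
This is (E).

(``Only if'') The vectors in (K) form a nonempty relatively open subset of $V(R)^\perp$. For
$a,b\in R$ of the same type with $x_a\ne x_b$, condition (E) says that $p\cdot x_a=p\cdot x_b$ defines
a proper subspace of $V(R)^\perp$. Choose $p$ satisfying (K) outside these finitely many subspaces.

Fix a type, with known comparisons $\rhd$. List the distinct bundles received by its members in $R$ as
$y^1,\dots,y^s$, in strictly decreasing order of price. Put $Y_0=\emptyset$, $Y_{s+1}=X$, and
\[
Y_j=\{y\in X: y=y^l\text{ or }y\rhd y^l\text{ for some }l\le j\},\qquad 1\le j\le s.
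\]
Rank the blocks $Y_j\setminus Y_{j-1}$ from best to worst in order of $j$, and order each block by a
linear extension of $\rhd$. Each $Y_j$ is closed upward under $\rhd$, so the resulting order extends
$\rhd$. A bundle ranked above $y^j$ belongs to $Y_j\setminus\{y^j\}$. By (K) and the ordering of
prices, it costs more than $y^j$. Doing this for every type gives a profile at which $p$ supports $R$.

Finally, if $C\subseteq R$ blocked with bundles $y_a$, then $p\cdot y_a\ge p\cdot e_a$ for all
$a\in C$, strictly for some. This contradicts $\sum_Cy_a=\sum_Ce_a$.
\end{proof}

Part 1 of the theorem is Lemma \ref{lem:price} with $R=\A$.

\begin{proof}[Proof of part 2]
Let the economy be $\Delta$-thick, and let $x$ be in the strict core at an admissible profile. A
\emph{move} is a pair $(a,y)$ with $y\succsim_a x_a$. Its vector is $y-e_a$, and it is \emph{strict} if
$y\ne x_a$.

Suppose a nonnegative relation on the list of move vectors gives positive weight to a strict move. By
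Lemma \ref{lem:dec}, some positive circuit $g$ does too. I claim that, for each bundle $\bar e$, the
total weight that $g$ gives to moves with $e_a=\bar e$ is at most $\Delta$.

Restrict the list to the support of $g$. Number the moves with endowment $\bar e$ as $1,\dots,l$, with
bundles $y^1,\dots,y^l$; we may assume $l\ge1$. For $2\le j\le l$, replace the vector $y^j-\bar e$ by
$y^j-y^1$, which is again in $X-X$. For any coefficients,
\[
\sum_{j=1}^l\lambda_j(y^j-\bar e)
=\Big(\sum_{j=1}^l\lambda_j\Big)(y^1-\bar e)+\sum_{j=2}^l\lambda_j(y^j-y^1).
\]
So the relations on the new list are obtained from those on the old list by replacing $\lambda_1$ with
$\lambda_1+\dots+\lambda_l$. This linear map and its inverse have integer matrices. The new relations
therefore form a one-dimensional space, and the image of $g$ is primitive. Lemma \ref{lem:det} gives
$g_1+\dots+g_l\le\Delta$, as claimed.

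For each move $(a,y)$, choose $g_{(a,y)}$ members of $a$'s cell and give them $y$. By the claim, at
most $\Delta$ agents are requested from any cell, so all the chosen agents can be distinct. Their
trades cancel, none is worse off, and at least one is better off. This contradicts the choice of
profile.

By Motzkin's theorem, some $p$ is nonnegative on all move vectors and positive on those of strict
moves. In particular $p\cdot z_a\ge0$ for every $a$. These numbers sum to zero, so each is zero. Thus
$p$ supports $\A$, and $\A$ passes by Lemma \ref{lem:price}. The other direction is part 1.
\end{proof}

\begin{proof}[Proof of part 3]
Let $x$ be in the strict core at an admissible profile. Recall that $R_0$ is the set of agents with
common net trades, so
\begin{equation}\label{eq:rare}
|\A\setminus R_0|\le2M(M+1)\Delta.
\end{equation}
Let $V=V(R_0)$, and let $B$ be a basis of $V$ consisting of common net trades. For $u\in X-X$, define
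\[
G_u=\{a\in R_0: e_a+u\in X\text{ and }e_a+u\succ_a x_a\}.
\]
Call $u$ \emph{popular} if $|G_u|\ge M\Delta$.

\emph{Step 1. No combination of popular vectors with nonnegative coefficients, not all zero, lies in
$V$.} Suppose one does, and take one with minimal support $Q$. Consider the list consisting of $Q$
followed by $B$. Since $B$ is independent, a relation on this list is determined by its coefficients on
$Q$. These must be proportional to the chosen combination; otherwise, subtracting a suitable multiple
as in Lemma \ref{lem:dec} would give a smaller support. The relations thus form a one-dimensional
space. By Lemma \ref{lem:det}, there are integers $1\le\lambda_u\le\Delta$ and
$-\Delta\le\mu_v\le\Delta$ with
\[
\sum_{u\in Q}\lambda_uu+\sum_{v\in B}\mu_vv=0.
\]
Put $\mu_v=0$ for $v\notin B$, and take $c$ from Lemma \ref{lem:half}.

For each $u\in Q$, choose $\lambda_u$ agents from $G_u$ and let them make the trade $u$. They can all be
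distinct, because $\sum_u\lambda_u\le M\Delta$ and each $u$ is popular. Next, for each $v\in X-X$,
choose $c_v+\mu_v$ further agents with net trade $v$ and give them their observed bundles. For common
$v$ this is possible because
\[
0\le c_v+\mu_v\le n_v-M\Delta
\]
and at most $M\Delta$ agents were chosen in the first round. For other $v$ it is possible because
$\mu_v=0$ and the first round used only members of $R_0$. The trades of all the chosen agents sum to
\[
\sum_{u\in Q}\lambda_uu+\sum_v\mu_vv+\sum_vc_vv=0.
\]
Agents from the first round are better off, and the others are indifferent. So the coalition blocks,
which is a contradiction.

\emph{Step 2. Prices.} Apply Motzkin's theorem to the popular vectors and the vectors $\pm v$, $v\in B$.
By Step 1, there is $p$ orthogonal to $V$ with $p\cdot u>0$ for every popular $u$. Obtain $R$ from $R_0$
by deleting $G_u$ for each $u$ that is not popular. This deletes at most $M^2\Delta$ agents. If
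$a\in R$ and $y\succ_a x_a$, then $y-e_a$ is popular, so $p\cdot y>p\cdot e_a=p\cdot x_a$. Hence $p$
supports $R$, and $R$ passes by Lemma \ref{lem:price}. By \eqref{eq:rare},
\[
|\A\setminus R|\le(3M^2+2M)\Delta\le4M^2\Delta=4|X|^4k^H.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part 4]
Let $X$ contain all bundles of at most $k$ objects. Put $r=k^H-1$, $h_{H+1}=0$, and
\[
w_j=kh_j-h_{j+1},\qquad j=1,\dots,H.
\]
These vectors form a triangular basis of $\R^H$. The function $\pi(y)=\sum_{j=1}^Hk^{j-1}y_j$ satisfies
$\pi(h_1)=1$, $\pi(w_j)=0$ for $j<H$, and $\pi(w_H)=k^H$. Consequently, for an integer $q$,
\begin{equation}\label{eq:lattice}
qh_1\text{ is an integer combination of }w_1,\dots,w_H\quad\Longrightarrow\quad k^H\text{ divides }q.
\end{equation}

For each $j$, create a cell of $r$ agents who exchange $h_{j+1}$ for $kh_j$, and a cell of $r$ agents
who do the reverse. Each of these $2H$ cells is a separate type and ranks its final bundle first. One
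further type has two cells of $r$ agents who do not trade. The first cell holds $h_1$ and the second
holds $0$. This type ranks $h_1$ first and $0$ second.

The only possible improvement is for an agent in the last cell to obtain $h_1$. If $q$ agents do so in a
blocking coalition, then $1\le q\le r$, and all other members receive their observed bundles. Feasibility
then contradicts \eqref{eq:lattice}. So the economy is NT-rationalizable.

A set $R$ that omits fewer than $r$ agents meets every cell. Then $V(R)=\R^H$, and the last two cells
violate (E).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stat}]
Since $V(R^*)\subseteq V(R_0)$, the set $R^*$ satisfies (E). Lemma \ref{lem:price} gives the first
statement. For the second, suppose the economy is NT-rationalizable, and take $R\subseteq R_0$ and $p$
from the proof of part 3. The vector $p$ is orthogonal to $V(R_0)$, so all final bundles in one group
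have the same price. As $p$ supports $R$, the members of $R$ in that group receive the same bundle.
Therefore $|R^*|\ge|R|\ge|\A|-4|X|^4k^H$.
\end{proof}

\section{Proof of Theorem \ref{thm:hard} and related results}\label{app:hard}

\begin{proof}[Proof of Proposition \ref{prop:domain}]
(``If'') Let $X=\{y^1,\dots,y^s\}$ be affinely independent. The linear map sending the $j$th unit vector
of $\R^s$ to $y^j$ restricts to an isomorphism from the vectors with coordinate sum zero onto the span
of $X-X$. Feasibility for a coalition, (E), and (K) involve only differences of bundles and linear
functionals on their span. All are therefore unchanged when the bundles are relabeled as unit vectors.
Apply part 2 of Theorem \ref{thm:main} with $k=1$.

(``Only if'') Let $Y\subseteq X$ be a minimal affinely dependent set. The vectors $\nu\in\R^Y$ with
$\sum_y\nu_y=0$ and $\sum_y\nu_yy=0$ form a line. It has a primitive integer generator $\lambda$ with no
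zero entry. Let $Y^+$ and $Y^-$ be the sets where $\lambda$ is positive and negative, and let
$s=\sum_{y\in Y^+}\lambda_y$. Then $s\ge2$, since $s=1$ would make two distinct bundles equal.

For every ordered pair of distinct bundles both in $Y^+$ or both in $Y^-$, create an agent of her own
type who exchanges the first for the second and ranks the second highest. These trades cancel in pairs.
Choose $y^+\in Y^+$ and $y^-\in Y^-$. Add two agents of one new type who keep $y^+$ and $y^-$, and who
rank $y^+$ first and $y^-$ second. No comparisons are known.

Modulo $V(\A)$, the equation $\sum_y\lambda_yy=0$ reads $s(y^+-y^-)=0$. Thus (E) fails. In a blocking
coalition, the added agent holding $y^-$ would obtain $y^+$, and all other members would receive their
observed bundles. Adding their trades gives an integer vector $\nu$ on the line above with
$\sum_{y\in Y^+}\nu_y=1$. But $\nu$ is an integer multiple of $\lambda$, so this sum is divisible by $s$.
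Hence no coalition blocks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
A profile has polynomial size, and a proposed block can be checked in polynomial time. So the problem
is in $\Sigma_2^p$.

For hardness, let $\varphi$ be a formula in conjunctive normal form on variables $1,\dots,n$, with at
most three literals per clause, and let $s\le n$. Write truth values as $\pm1$. Call
$\tau\in\{\pm1\}^s$ \emph{extendable} if some satisfying assignment agrees with it on the first $s$
variables. Deciding whether some $\tau$ is not extendable is $\Sigma_2^p$-complete
\citep{Stockmeyer,Wrathall}.

\emph{Step 1. A list of vectors.} Introduce house types $w_0,\dots,w_s$, $f_1,\dots,f_n$, and $q_\gamma$
for each clause $\gamma$, regarded as unit vectors. Let $W$ be the span of $w_0,\dots,w_s$. Form the
following list:
\begin{itemize}
\item the vector $w_0-\sum_jf_j-3\sum_\gamma q_\gamma$;
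\item for each variable $j$ and value $\epsilon\in\{\pm1\}$, the vector
$f_j+\sum_\gamma q_\gamma+\epsilon w_j$, where the sum is over the clauses satisfied by giving $j$ the
value $\epsilon$, and the last term is omitted if $j>s$;
\item two copies of $q_\gamma$ for each clause $\gamma$.
\end{itemize}
Consider a sublist whose sum is in $W$. If it omits the first vector, it is empty, since each other vector
has nonnegative $f$ and $q$ coordinates, not all zero. If it contains the first vector, the $f$
coordinates force it to choose exactly one value for each variable, and the $q$ coordinates force these
values to satisfy every clause. Conversely, any satisfying assignment can be completed with copies of
the $q_\gamma$ to such a sublist.

Now append the negative of the sum of the list, so that the new list sums to zero. The sum of a sublist
containing the appended vector is the negative of the sum of its complement. It follows that the sublist
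sums of the new list that lie in $W$ are exactly
\begin{equation}\label{eq:sums}
0\qquad\text{and}\qquad\pm\Big(w_0+\sum_{j=1}^s\tau_jw_j\Big)\quad\text{for extendable }\tau.
\end{equation}
All vectors in the new list are nonzero; the appended one has $w_0$ coordinate $-1$.

\emph{Step 2. The economy.} Add a house type $o$. For a vector $u$ over the earlier houses, let $\hat u$ be
$u$ minus its coordinate sum times $o$. The map $u\mapsto\hat u$ is linear and injective.

For each entry $u$ of the list, write $u$ as a sum of $\ell=\|u\|_1$ signed unit vectors. Create a
\emph{chain} of $\ell$ agents, each of her own type, and $\ell$ new car types $d_1,\dots,d_\ell$. Agent $i$
of the chain owns $d_i$ and receives $d_{i+1}$, with indices modulo $\ell$. If the $i$th summand is $+h$,
she owns house $o$ and receives $h$. If it is $-h$, she owns $h$ and receives $o$. The chain's total net
trade is $\hat u$, so the trades of all the chains cancel.

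Add one more car type $d_*$. For $j=0,\dots,s$, create a \emph{pair} of agents of one new type who do not
trade and who hold $w_j+d_*$ and $o+d_*$. Let $X$ consist of all house--car bundles. The construction
takes polynomial time.

At any profile, let $\sigma_j=1$ if pair $j$ prefers $w_j+d_*$ to $o+d_*$, and $\sigma_j=-1$ otherwise. The
worse-off member of the pair can obtain her partner's bundle by the trade $\sigma_j\hat w_j$.

\emph{Step 3. Equivalence.} Suppose every $\tau$ is extendable. At any profile, \eqref{eq:sums} with
$\tau_j=\sigma_0\sigma_j$ gives a sublist with sum $-\sum_{j=0}^s\sigma_jw_j$. Its chains, receiving their
observed bundles, block together with the worse-off member of each pair. The economy is not
NT-rationalizable.

Suppose instead that $\tau$ is not extendable. Let each chain agent rank her final bundle first. Let each
pair rank its two bundles first and second, so that $\sigma=(1,\tau)$. In a blocking coalition, chain agents
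must receive their observed bundles, and pair agents must receive car $d_*$. Balance of the cars then forces
the coalition to contain each chain entirely or not at all. The agents who gain are the worse-off members of
a nonempty set $G$ of pairs. Balance of the houses makes $-\sum_{j\in G}\sigma_jw_j$ a nonzero sublist sum in
$W$. By \eqref{eq:sums}, $G=\{0,\dots,s\}$ and $\tau$ is extendable, a contradiction. So the economy is
NT-rationalizable.
\end{proof}

\section{Proof of Theorem \ref{thm:T}}\label{app:T}

\begin{proof}[Proof of part 1]
Give everyone the utility $p\cdot y+m$. By $(P_a)$, agent $a$ attains $p\cdot e_a+\omega_a$. A coalition's
total utility from its own resources is at most the sum of these numbers, so its members cannot all gain.
\end{proof}

Call a coalition \emph{balanced} if its net trades sum to zero. The next lemma is Tai's argument about
cycles, applied to balanced coalitions.

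\begin{lem}\label{lem:pay}
In a T-rationalizable economy, the payments of every balanced coalition sum to zero.
\end{lem}

\begin{proof}
If the sum were positive, the coalition could keep its observed bundles and divide the excess money, and so
strongly block. The complement is also balanced, so its payments have a nonpositive sum too. Since
$\sum_{a\in\A}t_a\ge0$, both sums are zero.
\end{proof}

\begin{proof}[Proof of part 2]
Suppose the economy is T-rationalizable. List the distinct observed pairs as $(v_j,\theta_j)$, with
multiplicities $N_j\ge\Delta$. A positive circuit $g$ on $(v_j)$ has entries at most $\Delta$, so it describes a
balanced coalition, and $\theta\cdot g=0$ by Lemma \ref{lem:pay}. By Lemma \ref{lem:dec}, $\theta$ is orthogonal
to every nonnegative relation, including $N$. Any relation becomes nonnegative after adding a large multiple of
$N$. Hence $\theta$ is orthogonal to all relations, and so lies in the row space of the matrix $(v_j)$. That is,
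$\theta_j=p\cdot v_j$ for some $p$ and all $j$. The other direction is part 1.
\end{proof}

\begin{proof}[Proof of part 3]
Take $c$ from Lemma \ref{lem:half}. Any coalition with $c_v$ agents of each net trade $v$ is balanced. Let distinct
agents $a$ and $b$ make the same common trade $v$. Since $1\le c_v<n_v$, some such coalition contains $a$ but not
$b$. Replacing $a$ by $b$ and applying Lemma \ref{lem:pay} to both coalitions gives $t_a=t_b$. Denote this payment
by $\theta(v)$.

Choose a basis $B$ of $V(R_0)$ among the common trades, and choose $p$ with $p\cdot v=\theta(v)$ on $B$. Let
$u\notin B$ be common. By Lemma \ref{lem:det}, there is an integer relation $g$ on $B\cup\{u\}$ with $g_u\ne0$ and
entries at most $\Delta$ in absolute value. Lemma \ref{lem:half} gives $0\le c_v+g_v\le n_v$ on $B\cup\{u\}$. Start
from a coalition with counts $c$, and add or drop only agents with these trades to reach counts $c+g$. Both
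coalitions are balanced, so $\sum_vg_v\theta(v)=0$. Also $\sum_vg_v\,p\cdot v=0$. Subtracting gives
$\theta(u)=p\cdot u$. Thus $(P_a)$ holds on $R_0$, and $|\A\setminus R_0|\le2M(M+1)\Delta\le3M^2\Delta$.
\end{proof}

\begin{proof}[Proof of part 4]
Take $X$, $r=k^H-1$, and the $2H$ trading cells from the proof of part 4 of Theorem \ref{thm:main}, and let these
agents pay zero. Add $r$ buyers who exchange the empty bundle for $h_1$ and pay $1$, and $r$ sellers who do the
reverse and pay $-1$. Everyone starts with two units of money, and each of the $2H+2$ groups is a separate type. Let
$U_a(y,m)=m+L$ if $y=x_a$, and $U_a(y,m)=m$ otherwise, where $L$ exceeds the total money in the economy.

Every member of a strongly blocking coalition must keep her observed bundle and receive more money. The coalition is
therefore balanced and has a positive total payment. That payment is its number of buyers minus its number of
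sellers, an integer $q$ with $1\le q\le r$. This contradicts \eqref{eq:lattice}, so the economy is T-rationalizable.

If $p$ violated $(P_a)$ for fewer than $r$ agents, it would satisfy $(P_a)$ for a member of every group. The trading
cells would give $p=0$, while the buyers would give $p\cdot h_1=1$.
\end{proof}

\end{document}
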